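# Geometric convergence of HMC on Riemannian manifolds by Doeblin's argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kennedy and Yu that HMC with a smooth potential on a compact connected Riemannian manifold converges geometrically. It holds for full or partial momentum refreshment, from every initial distribution of finite mean energy. Instead of invoking Harris' theorem, we apply Doeblin's argument to the distributions of bounded mean energy. The same proof gives their result for complete non-compact manifolds. There the potential must have compact sublevel sets, single-step trajectories must have positive probability, and a suitable Radial Metropolis step is added. In the compact case we show that single-step trajectories are not needed.

## 1. Introduction

Doeblin's proof that a Markov chain converges is very short. If all distributions acquire a common component after one step, then that component cancels from their differences, which therefore shrink geometrically. For HMC [1] with partial momentum refreshment [2] the hypothesis fails, because the initial momentum can be arbitrarily large.

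Kennedy and Yu [3] proved geometric convergence on Riemannian manifolds by estimating the energies along a leapfrog trajectory and then applying Harris' theorem. Related work treats lattice QCD at small step size [4], Euclidean space [5, 6] and radial updates [7]. The shortest proofs of Harris' theorem that we know [8, 9] balance contraction at low energy against dissipation at high energy, using a tuned norm or a pair of coupled recursions.

No such balance is needed here. HMC maps the class of distributions with mean energy at most a suitable $E$ into itself, with one unit of energy to spare. After a small common component is removed, the remainder is therefore still in the class, and Doeblin's argument can be repeated. The trajectory estimates are also unnecessary, since compactness and a change of variables supply the common component.

Removing a common component within an invariant class is a device from the theory of expanding maps [10–12], where the class is defined by the regularity of densities. From [3] we take the use of one leapfrog step with the Hopf–Rinow theorem, the Hamiltonian as Lyapunov function with its drift estimates, and the radial step.

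Section 2 gives the general argument. Sections 3 and 4 verify its two hypotheses and prove the compact case (Theorem 4.1). Section 5 proves the non-compact case (Theorem 5.1).

## 2. Doeblin's argument at bounded mean energy

Let $X$ be a measurable space, and let $H:X\to[0,\infty)$ be a measurable function that vanishes at some point $x_0$. A *law* is a probability measure $\mu$ on $X$, and its *energy* is $\mu(H)=\int H\,d\mu$. Kernels act on measures from the right and on functions from the left, so $AB$ means the step $A$ followed by the step $B$. Put
$$\mathcal K_E=\{\text{laws }\mu:\ \mu(H)\le E\},\qquad \|\sigma\|=\int(1+H)\,d|\sigma| .$$
A Markov kernel $P$ with invariant law $\pi$ *converges geometrically* if $\pi(H)<\infty$ and there are $C<\infty$ and $\rho\in(0,1)$ such that
$$\|\mu P^n-\mu'P^n\|\le C\rho^n\|\mu-\mu'\| \tag{1}$$
for all $n\ge0$ and all laws $\mu,\mu'$ of finite energy.

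This gives the conclusions obtained in [3]. The kernel $P$ is a contraction for the metric $\sup_n\rho^{-n}\|(\mu-\mu')P^n\|$, which is equivalent to the metric $d_\beta=\int(1+\beta H)\,d|\mu-\mu'|$ of [3, 8]. Taking $\mu=\delta_x$ and $\mu'=\pi$ and using dominated convergence, we also see that every initial law converges to $\pi$ in total variation. Hence $\pi$ is the only invariant law.

**Theorem 2.1.** *A Markov kernel $P$ with an invariant law $\pi$ converges geometrically if it satisfies the following two conditions.*

*Drift condition. There are $\lambda\in[0,1)$ and $b\ge0$ with $PH\le\lambda H+b$.*

*Doeblin's condition for laws. For $E=(b+1)/(1-\lambda)$ there are an integer $\ell\ge1$, a number $\varepsilon>0$ and a law $\nu$ with $\mu P^\ell\ge\varepsilon\nu$ for all $\mu\in\mathcal K_E$.*

*Proof.* Since $\lambda E+b=E-1$, the kernel $P$ maps $\mathcal K_E$ into $\mathcal K_{E-1}$. Decrease $\varepsilon$ so that $\varepsilon<1/E$. For $\mu\in\mathcal K_E$ we can write
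$$\mu P^\ell=\varepsilon\nu+(1-\varepsilon)\tilde\mu,\qquad\text{where }\tilde\mu\text{ is a law and }\ \tilde\mu(H)\le\frac{E-1}{1-\varepsilon}\le E .$$
Thus $\tilde\mu$ is again in $\mathcal K_E$. The term $\varepsilon\nu$ cancels from differences, so the set $\mathcal D=\{\mu-\mu':\mu,\mu'\in\mathcal K_E\}$ satisfies
$$\mathcal DP\subseteq\mathcal D,\qquad \mathcal DP^\ell\subseteq(1-\varepsilon)\mathcal D .$$

Every element of $\mathcal D$ has norm at most $2(1+E)$. Moreover, $\mathcal D$ contains every $\sigma$ of total mass zero with $\|\sigma\|\le1$: adding the same multiple of $\delta_{x_0}$ to its positive and negative parts gives two laws of energy at most $1\le E$. By scaling,
$$\|(\mu-\mu')P^n\|\le2(1+E)(1-\varepsilon)^{\lfloor n/\ell\rfloor}\|\mu-\mu'\|$$
for all laws of finite energy, which gives (1).

Finally, $P^nH\le\lambda^nH+E$, so invariance gives $\pi(\min(H,j))\le\pi(\min(\lambda^nH+E,j))$. Letting $n\to\infty$ and then $j\to\infty$ yields $\pi(H)\le E$. □

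## 3. Doeblin's condition for HMC

### The setting

Let $\mathcal M$ be a connected complete Riemannian manifold of dimension $D\ge1$, without boundary. Let $V$ be a smooth potential with compact sublevel sets and $\int e^{-V}d\mathrm{vol}<\infty$. Both properties are used in [3], and both are automatic for compact $\mathcal M$. We normalize so that $\min V=0$, and we identify vectors with covectors using the metric. On $X=T^*\mathcal M$ put
$$H(q,p)=V(q)+T(p),\qquad T(p)=\tfrac12|p|^2,\qquad \pi\propto e^{-H}\,\mathrm{vol}(dq)\,dp,$$
where $dp$ is Lebesgue measure on the Euclidean space $T_q^*\mathcal M$. One HMC step is the product $RL$ of the following two kernels.

### Momentum refreshment

Fix an angle $\theta$ with $\sin\theta\ne0$. The kernel $R$ keeps $q$ and replaces $p$ by $p\cos\theta+\eta\sin\theta$, where $\eta$ is a standard Gaussian vector in $T_q^*\mathcal M$. It preserves $\pi$. The new momentum $u$ has the continuous positive density
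$$\Gamma(p,u)\propto\exp\left(-\frac{|u-p\cos\theta|^2}{2\sin^2\theta}\right).$$

### Molecular dynamics

Fix any step size $t>0$. The leapfrog map $\Phi$ subtracts $\frac t2\nabla V$ from the momentum, follows the geodesic flow for time $t$, and again subtracts $\frac t2\nabla V$.

The kernel $L$ draws a number of steps $N\ge1$ from a fixed distribution. It moves from $x=(q,p)$ to $\Phi^N(x)$ with probability
$$a(x)=\min\left(1,e^{H(x)-H(\Phi^Nx)}\right),$$
and otherwise moves to $(q,-p)$. The map $\Phi^N$ followed by a momentum flip is a volume-preserving involution. Since $L$ is the Metropolis step for this involution followed by another flip, it preserves $\pi$.

### The common component

We use the change of variables inequality, a consequence of the area formula [13, §3.2]. If $F$ is a smooth map between Riemannian manifolds of equal dimension, $B$ is compact and $h\ge0$ is measurable, then
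$$\int_B(h\circ F)\,|\det dF|\ \ge\ \int_{F(B)}h . \tag{2}$$

**Theorem 3.1.** *Suppose that $N=1$ has positive probability. For every $E>0$ there are $\varepsilon>0$ and a law $\nu$ such that $\mu RLR\ge\varepsilon\nu$ for all $\mu\in\mathcal K_E$.*

*Proof.* The set $Q=\{V\le2E\}$ is compact and has positive volume. Write $\Phi(q,u)=(F_q(u),G_q(u))$, so that $F_q(u)=\exp_q\big(tu-\tfrac12t^2\nabla V(q)\big)$. Let $B_q\subset T_q^*\mathcal M$ be the closed ball about $0$ of radius
$$t^{-1}\operatorname{diam}Q+\tfrac t2\max_Q|\nabla V| .$$
By the Hopf–Rinow theorem any two points are joined by a minimizing geodesic, so
$$F_q(B_q)\supseteq Q\qquad\text{for all }q\in Q. \tag{3}$$

The quadruples $(q,p,u,w)$ with $H(q,p)\le2E$, $u\in B_q$ and $w\in B_{F_q(u)}$ form a compact set. There is therefore an $\alpha>0$ such that on this set
$$\operatorname{Prob}(N=1)\;\Gamma(p,u)\,a(q,u)\,\Gamma(G_q(u),w)\ \ge\ \alpha\,|\det dF_q(u)|,$$
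because both sides are continuous and the left side is positive.

For measurable $h\ge0$ on $X$, put $\bar h(y)=\int_{B_y}h(y,w)\,dw$. Keep only the accepted single-step trajectories and apply (2) and (3). Whenever $H(q,p)\le2E$, this gives
$$(RLRh)(q,p)\ \ge\ \alpha\int_{B_q}\bar h(F_q(u))\,|\det dF_q(u)|\,du\ \ge\ \alpha\int_Q\bar h\,d\mathrm{vol}.$$
By Markov's inequality, every $\mu\in\mathcal K_E$ gives mass at least $\frac12$ to $\{H\le2E\}$. The claim follows, with $\nu$ the uniform law on $\{(y,w):y\in Q,\ w\in B_y\}$. □

The Jacobian of $F_q$ is absent from the transition density in [3, eq. (6)]. Inequality (2) accounts for it, with no need to treat conjugate points or multiple geodesics separately.

### Longer trajectories

The next statement goes beyond [3], where single-step trajectories are assumed to occur. It is not needed to recover the results of that paper.

**Proposition 3.2.** *If $\mathcal M$ is compact, the conclusion of Theorem 3.1 holds for every distribution of $N$.*

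*Proof.* Fix a value $N\ge2$ of positive probability and take $Q=\mathcal M$. The preceding proof applies to $\Phi^N$ once (3) is established for this map. For that we use the discrete principle of least action [14].

Given $q_0$ and $q_N$, choose $q_1,\dots,q_{N-1}\in\mathcal M$ to minimize
$$\sum_{j=0}^{N-1}\frac{d(q_j,q_{j+1})^2}{2t}-t\sum_{j=1}^{N-1}V(q_j).$$
Join consecutive points by minimizing geodesics, each traversed in time $t$. By the Cauchy–Schwarz inequality, the resulting curve $c$ minimizes $\frac12\int|\dot c|^2-t\sum_{j=1}^{N-1}V(c(jt))$ among piecewise smooth curves on $[0,Nt]$ with the same endpoints. The first variation formula gives
$$\dot c(jt+)=\dot c(jt-)-t\nabla V(q_j),\qquad 0<j<N.$$
Thus $c$ is the leapfrog trajectory with initial momentum $u=\dot c(0)+\frac t2\nabla V(q_0)$. Since $|\dot c(0)|\le t^{-1}\operatorname{diam}\mathcal M$, we have $u\in B_{q_0}$. □

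## 4. The drift condition for HMC

A trajectory that raises $H$ by $\Delta>0$ is accepted with probability $e^{-\Delta}$, and $\Delta e^{-\Delta}\le1$. Hence $LH\le H+1$. Also $RV=V$ and $RT=T\cos^2\theta+\frac D2\sin^2\theta$. Together these give
$$RLH\le V+T\cos^2\theta+\tfrac D2+1. \tag{4}$$

### Compact $\mathcal M$

**Theorem 4.1.** *Let $\mathcal M$ be compact and connected, let $V$ be smooth, and let $\sin\theta\neq0$. Then the HMC kernel $P=RL$ converges geometrically, for every step size and every distribution of $N$.*

*Proof.* By (4), the drift condition holds with $\lambda=\cos^2\theta$ and $b=\max V+\frac D2+1$. By Section 3, $\mu P^2=(\mu RLR)L\ge\varepsilon\,\nu L$ for all $\mu\in\mathcal K_E$. Apply Theorem 2.1 with $\ell=2$. □

The symmetric step $RLR$, also used in [3], is covered in the same way with $\ell=1$, since $RH\le H+\frac D2$.

**Remark.** With full refreshment, every law has energy at most $b$ after one step, so convergence is uniform in the initial law. With partial refreshment, some restriction on the initial law is unavoidable. For $N=1$ we have $|p_n|\ge|\cos\theta|^n|p_0|-Z_n$, where $Z_n\ge0$ is independent of $p_0$ and has mean bounded in $n$. If $\operatorname{Prob}(|p_0|>s)=1/\log s$ for large $s$, then $\operatorname{Prob}(|p_n|>n)$ is at least of order $1/n$. This excludes a geometric rate even in total variation.

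## 5. Non-compact $\mathcal M$ with a radial step

When $V$ is unbounded, (4) shows what is missing: a step that reduces $V$. We use the one introduced in [3].

**Definition 5.1.** Suppose that $\mathcal M$ has global polar coordinates $q=(r,\phi)$, with $\phi$ in a compact manifold. Let $q\mapsto q_+$ be an outward radial map and $q\mapsto q_-$ its inverse. The *Radial Metropolis step* $U$ proposes each of $q_\pm$ with probability $\frac12$. It accepts with the Metropolis probability $a_\pm(q)$ that preserves $e^{-V}\mathrm{vol}$. The momentum is carried to the new point by a linear isometry. In [3] this is ensured by requiring the kinetic energy to be independent of $r$.

Linear isometries preserve standard Gaussians, and $a_\pm$ do not depend on $p$. Consequently
$$\pi U=\pi,\qquad UT=T,\qquad UR=RU .$$
Write $V_\pm(q)=V(q_\pm)$.

**Theorem 5.1.** *In the setting of Section 3, suppose that $N=1$ has positive probability. Suppose also that there are constants $r_0,m,\kappa,K>0$ and $\gamma\in[0,1)$ such that:*

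1. *$V$ and $V_\pm$ are bounded on $\{r\le r_0\}$;*
2. *$a_-=1$ for $r\ge r_0$;*
3. *$a_+\le m\,e^{-\kappa(V_+-V)}$ for $r\ge r_0$;*
4. *$V_-\le\gamma V+K$ for $r\ge r_0$.*

*Then $P=URL$ converges geometrically.*

The hypotheses of [3, Theorem 5.1], with constants taken uniform in $\phi$ as they are there, give these conditions with $\kappa=1$. Indeed, monotonicity of the effective potential $V'$ used there gives $a_-=1$ and $a_+=e^{-(V'_+-V')}$. Their hypothesis (iii) bounds the latter by $me^{-(V_+-V)}$.

*Proof.* Put $\gamma'=\frac12(1+\gamma)<1$. Since $\Delta e^{-\kappa\Delta}\le1/\kappa$, for $r\ge r_0$ we have
$$UV=\tfrac12(V+V_-)+\tfrac12a_+(V_+-V)\le\gamma'V+\tfrac12(K+m/\kappa).$$
By condition 1, it follows that $UV\le\gamma'V+K'$ everywhere, for some $K'>0$. Applying $U$ to (4) gives the drift condition
$$PH\le\max(\gamma',\cos^2\theta)\,H+K'+\tfrac D2+1 .$$
If $\mu\in\mathcal K_E$ then $\mu U\in\mathcal K_{E+K'}$. Theorem 3.1 and $UR=RU$ therefore give
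$$\mu P^2=(\mu U)(RLR)\,UL\ \ge\ \varepsilon\,\nu UL .$$
Apply Theorem 2.1 with $\ell=2$. □

The order of the three steps does not matter. The kernels $U$ and $R$ commute. Cyclic rearrangements preserve (1), because $(AB)^n=A(BA)^{n-1}B$ and each step is bounded for $\|\cdot\|$. An extra refreshment next to $U$ only changes the angle $\theta$.

We finish with the two examples of [3]. Here $\mathcal M=\mathbb R^D$, $V$ is smooth, $q_+=(f(r),\phi)$, and all asymptotics are uniform in $\phi$. The outward map has Jacobian $J=(f(r)/r)^{D-1}f'(r)$, so
$$a_+(q)=\min\big(1,Je^{-(V_+-V)}\big),\qquad a_-(q_+)=\min\big(1,J^{-1}e^{V_+-V}\big).$$
Condition 1 holds by continuity. Conditions 2–4 hold with $m=1$ and large $r_0$, provided that
$$\lim_{r\to\infty}\frac{V_+}{V}>1,\qquad \lim_{r\to\infty}\frac{\log J}{V_+-V}<1 . \tag{5}$$

### 5.1 Power growth

Let $V=kr^\alpha+o(r^\alpha)$ with $k,\alpha>0$, and take $f(r)=(1+\xi)r$ with $\xi>0$. Then $J$ is constant, and the limits in (5) are $(1+\xi)^\alpha$ and $0$.

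### 5.2 Logarithmic growth

Let $V=\beta\log r+o(\log r)$ with $\beta>D$, and take $f(r)=(1+\xi r^\delta)r$ with $\xi,\delta>0$. Then $\log J=(\delta D+o(1))\log r$, and the limits in (5) are $1+\delta$ and $D/\beta$. The restriction on $\beta$ cannot be dropped: for $\beta<D$ the target is not normalizable, and for $\beta=D$ it can have infinite energy even when it is normalizable.

## References

[1] S. Duane, A.D. Kennedy, B.J. Pendleton and D. Roweth, *Hybrid Monte Carlo*, Phys. Lett. B **195** (1987) 216.

[2] A.M. Horowitz, *A generalized guided Monte Carlo algorithm*, Phys. Lett. B **268** (1991) 247.

[3] A.D. Kennedy and X. Yu, *On the geometric convergence of HMC on Riemannian manifolds*, PoS **LATTICE2024** (2025) 064.

[4] M. Lüscher, *Ergodicity of the SMD algorithm in lattice QCD*, notes, revised June 2017.

[5] A. Durmus, É. Moulines and E. Saksman, *Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo*, Ann. Statist. **48** (2020) 3545.

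[6] S. Livingstone, M. Betancourt, S. Byrne and M. Girolami, *On the geometric ergodicity of Hamiltonian Monte Carlo*, Bernoulli **25** (2019) 3109.

[7] J. Ostmeyer, *Exponential speed up in Monte Carlo sampling through Radial Updates*, arXiv:2411.18218.

[8] M. Hairer and J.C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Springer Basel (2011) 109, arXiv:0810.2777.

[9] J.A. Cañizo and S. Mischler, *Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups*, arXiv:2110.09650.

[10] L.-S. Young, *Recurrence times and rates of mixing*, Israel J. Math. **110** (1999) 153.

[11] R. Zweimüller, *Kuzmin, coupling, cones, and exponential mixing*, Forum Math. **16** (2004) 447.

[12] A. Korepanov, Z. Kosloff and I. Melbourne, *Explicit coupling argument for nonuniformly hyperbolic transformations*, arXiv:1602.03795.

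[13] H. Federer, *Geometric Measure Theory*, Springer (1969).

[14] J.E. Marsden and M. West, *Discrete mechanics and variational integrators*, Acta Numerica **10** (2001) 357.
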